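# EXACT MINIMAX RISK AND ADAPTATION WITH MANY NORMAL PREDICTORS WHEN THE VARIANCE IS A FUNCTION OF THE MEAN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider linear regression with $N$ observations on $d$ standard normal predictors. The error scale is a Lipschitz function of the mean, bounded away from zero and infinity, and the error density obeys smoothness and tail conditions. We let $d\to\infty$ and require only that $N/d$ stay away from zero. The minimax squared error for a coefficient vector of given length is determined up to factors $1+o(1)$ in the risk and in the sample size. This risk can be attained uniformly, without knowing the scale function, the error density or the length, if and only if $N=o(d^3)$. If the variance model is wrong, the adaptive estimator is to first order no worse than any chosen competitor computed from nearly all the data. For normal errors and $N/d\to\infty$, we give a necessary and sufficient condition for the minimax risk to reach the semiparametric information bound. The estimator takes exponential time to compute.

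*Key Words and Phrases*: Heteroscedasticity, adaptation, variance function, minimax risk, smoothed Fisher information, robustness.

## INTRODUCTION

Let $(y_i,x_i)$, $i=1,\dots,N$, be independent observations from

$$y=\mu+\sigma(\mu)\,\epsilon,\qquad \mu=x^T\beta. \tag{1.1}$$

Here $x$ is standard normal in $\mathbb R^d$, and $\epsilon$ is independent of $x$ with mean zero and density $\omega$. Suppose for the moment that $\omega$ is standard normal, and put

$$J_0=E\,\sigma^{-2}(\mu),\qquad J_1=2E\,g^2(\mu),\qquad g=\sigma'/\sigma. \tag{1.2}$$

In each direction orthogonal to $\beta$, least squares with the true weights extracts information $J_0$ per observation. For fixed $d$, nonparametric weights do equally well; see Carroll (1982), Robinson (1987) and Chiou & Müller (1999). The variance also carries information about $\beta$, which Jobson & Fuller (1980) exploited parametrically. Carroll, Ruppert & Stefanski (1986, section 6) derived informally the efficient score when $\sigma$ is unknown. In our design it gives information $J_0+J_1$ in the same directions, suggesting a total squared error near $d/\{N(J_0+J_1)\}$.

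Those authors doubted that the gain could be realized. They expected it to need far more data than generalized least squares, and they conjectured that efficient estimators are sensitive to errors in the variance model. Their paper closes by asking what happens at moderate sample sizes.

We study these questions with the sample size measured by $N/d$. We let $d\to\infty$, and allow $N/d$, $\sigma$ and $\omega$ to change with $d$. Under the conditions of sections 2 and 3, the answers are as follows.

1. The minimax risk is, in the sense of Theorem 1, an identified root $s$ of $1/s=1/|\beta|^2+(N/d)J(s)$. Here $J(s)$ is the Fisher information left after the mean is blurred by normal noise of variance $s$.
2. Adaptation, uniformly over Lipschitz scale functions and smooth, possibly skewed error densities, is possible exactly when $N=o(d^3)$.
3. In that range, and for total squared error, efficiency is compatible with robustness to a wrong variance model.
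4. For normal errors, the minimax risk reaches the level $d/(NJ_0)$ as soon as $N/d$ is large. The gain from $J_1$ can be delayed arbitrarily, and can arrive in a jump.

The closest earlier work is Barbier, Krzakala, Macris, Miolane & Zdeborová (2019). They obtain Bayes risks in generalized linear models with independent prior coordinates, when the response law is fixed and known and $N/d$ has a finite limit. In that regime our variational formula is theirs for a normal prior. With constant $\sigma$ and normal errors it is the ridge risk in Dicker (2016). We need the formula with vanishing *relative* error, uniformly in $N/d$ and in the response law, and so give a new proof. It draws on the one-observation-at-a-time method of Reeves & Pfister (2019), the normality of random projections (Diaconis & Freedman, 1984; Reeves, 2017), and the Hamilton–Jacobi approach of Mourrat (2021). Smoothed Fisher information appears in the finite-sample location theory of Gupta, Lee, Price & Valiant (2022).

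Other work on heteroscedasticity with many predictors has different aims. Sharpnack & Kolar (2014) and Zhou & Zhang (2026) seek the performance of generalized least squares under sparsity. Das, Nagaraj, Netrapalli & Baby (2023) and Compton & Schramm (2026) obtain rates for other variance structures.

Section 2 contains the risk formula and the estimator. Section 3 treats adaptation in (1.1), and section 4 compares the risk with the information bound. The proofs are collected in the Appendix.

## SECTION 2 : The Estimator and the Main Results

In this section $y$ given $x$ may have any density $p(y|\mu)$, $\mu=x^T\beta$, meeting the following conditions for a fixed $L$.

(A.1) $x$ is standard normal in $\mathbb R^d$, $r=|\beta|$ lies in $[1/L,L]$, and $N\ge d/L$.

(A.2) $p(\cdot|\mu)$ has mean $\mu$ and fourth central moment at most $L$.

(A.3) If $y\sim p(\cdot|\mu)$ and $\ell=\log\{p(y|\mu)/p(y|\mu+\delta)\}$, then $E\ell\le L\delta^2$ and $E\ell^2\le L(\delta^2+\delta^4)$, for all $\mu$ and $\delta$.

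The benchmark is the risk when both $p$ and $r$ are known,

$$R_N(p,r)=\inf_{\hat\beta}\ \sup_{|\beta|=r}E|\hat\beta-\beta|^2 .$$

Throughout, $Z$ is standard normal and KL is Kullback–Leibler divergence. For $0<s<r^2$, let $\mu_s\sim \mathrm{Normal}(0,r^2-s)$ be independent of $Z$, let $\mu=\mu_s+s^{1/2}Z$, and draw $y$ from $p(\cdot|\mu)$. Define

$$p_s(y|a)=E_Z\,p(y|a+s^{1/2}Z),\qquad J(s)=E\Big\{\frac{\partial}{\partial a}\log p_s(y|a)\Big|_{a=\mu_s}\Big\}^2. \tag{2.1}$$

For real $N>0$, let $s(N)$ be the largest minimizer over $(0,r^2]$ of

$$N\int_0^s J(z)\,dz+d\,(s/r^2-\log s). \tag{2.2}$$

By Proposition 1, $J$ is continuous, nonincreasing, and bounded above and below by positive constants. Hence $s(N)$ is nonincreasing, is of exact order $d/N$ under (A.1), and solves

$$1/s=1/r^2+(N/d)\,J(s). \tag{2.3}$$

Equation (2.3) can have several roots, and (2.2) chooses among them.

**THEOREM 1 :** For each $0<\eta<1$ there is a $d_0(\eta,L)$ such that, under (A.1)–(A.3) and for $d\ge d_0$,

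$$(1-\eta)\,s\{(1+\eta)N\}\ \le\ R_N(p,r)\ \le\ (1+\eta)\,s\{(1-\eta)N\}.$$

There is no upper limit on $N$. The slack in the sample size allows for jumps in $s(\cdot)$, which do occur (Corollary 1).

Now let $(p,r)$ be an unknown member of a family $\mathcal P$. Choose working conditional densities $q_1,\dots,q_H$. As in Yang & Barron (1999), measure their adequacy by

$$\Gamma=\log H+N\sup_{(p,r)\in\mathcal P}\ \min_j\ E\,\mathrm{KL}\{p(\cdot|rZ)\,\|\,q_j(\cdot|Z)\}. \tag{2.4}$$

Fix $0<\eta<1/2$, and put $n=\lceil(1-\eta)N\rceil$, $k=\lceil1/\eta\rceil$ and $M=\lceil\exp(\eta^3d)\rceil$. The estimator has three steps, of which the first two use only the first $n$ observations.

*Step 1.* Let $b_0$ be the average of the $x_iy_i$. Average these vectors separately over two halves of the $n$ observations, and let $\hat r^2$ be the positive part of the inner product of the two averages. Let $\tilde\beta$ be any competing estimator, such as generalized least squares.

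*Step 2.* Let $Q$ be the law on the unit sphere with density proportional to $\sum_j\prod_{i\le n}q_j(y_i|x_i^T\theta)$, or the uniform law if this cannot be normalized. Form $b_1,\dots,b_M$ independently, each as $\hat r$ times the average of $k$ independent draws from $Q$.

*Step 3.* The candidates are $\tilde\beta,b_0,\dots,b_M$. For distinct candidates $b,b'$ put $a=(b-b')/|b-b'|$. Let $T(a)$ be the average over $i>n$ of $(a^Tx_i)y_i$, each term being clipped at $\pm\{(N-n)/\log M\}^{1/2}$. Set

$$D(b,b')=a^T(b+b')/2-T(a),\qquad D(b,b)=0 .$$

The estimate $\hat\beta$ is a candidate $b$ minimizing $\max_{b'}D(b,b')$.

**THEOREM 2 :** Let $N$ and $\mathcal P$ depend on $d$ and satisfy (A.1)–(A.3). There is a constant $C$, depending only on $L$, such that the following hold for all large $d$.

(a) If $\Gamma=o(d)$, then for all $(p,r)\in\mathcal P$ and $|\beta|=r$,

$$E|\hat\beta-\beta|^2\le(1+C\eta)\,s\{(1-\eta)N\}.$$

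(b) Suppose instead that $y$ given $x$ has an arbitrary law with mean $x^T\beta$ and variance at most $L$, where $|\beta|\le L$. Then

$$(E|\hat\beta-\beta|^2)^{1/2}\le(E|\tilde\beta-\beta|^2)^{1/2}+C\eta\,(d/N)^{1/2}.$$

We may let $\eta\to0$ slowly. One estimator is then minimax to first order at the model, and retains the risk of the competitor when the variance is not a function of the mean at all. The conjecture of Carroll, Ruppert & Stefanski concerns fixed $d$, and we do not address that case. Theorem 2 shows that its analogue for growing $d$ and total squared error fails when $\Gamma=o(d)$.

## SECTION 3 : Adaptation for the Scale Function and the Error Density

We say that *adaptation is possible* along a sequence $N=N(d)$ if, for every $0<\eta<1$, there are estimators based on $N$ observations such that, for all large $d$,

$$E|\hat\beta-\beta|^2\le(1+\eta)\,R_{\lfloor(1-\eta)N\rfloor}(p,r)\quad\text{for all }(p,r)\in\mathcal P,\ |\beta|=r. \tag{3.1}$$

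By Theorems 1 and 2, applied with a smaller $\eta$, the condition $\Gamma=o(d)$ is sufficient.

Return to (1.1). Fix $\Lambda>0$, and fix $B>1$ large enough that the standard normal density satisfies (B.2). Let $\mathcal P$ consist of all models satisfying these conditions.

(B.1) $1/B\le r\le B$, $\ 1/B\le\sigma\le B$, and $\sigma$ has Lipschitz constant at most $\Lambda$.

(B.2) $\omega$ is positive with mean zero, $|(\log\omega)''|\le B$, and $\omega(t)\le B(1+|t|)^{-6}$.

Symmetry of $\omega$ is not assumed.

**THEOREM 3 :** Let $d\to\infty$ with $N/d$ bounded away from zero. The family (B.1)–(B.2) satisfies (A.1)–(A.3), and adaptation is possible if and only if $N=o(d^3)$. The condition is necessary even when $\omega$ is known to be standard normal.

If $N/d^3\to\infty$, there are subfamilies with normal errors on which $R_N\sim d/\{N(1+\Lambda^2)\}$ uniformly, while every estimator has maximum risk at least $\{1-o(1)\}\,d/N$.

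A Lipschitz function is worth about $N^{1/3}$ parameters, which cost nothing while they are few compared with $d$. For larger $N$, the scale function can have ripples wide enough to help locate $\beta$ when they are known, but too narrow to be learned. The negative statement concerns uniformity over (B.1). It does not exclude adaptation at a fixed $\sigma$ or over a smoother class.

## SECTION 4 : When the Information Bound Is Reached

Let $\omega$ be standard normal. Expand $g(rZ)=\sum_{j\ge0}c_jh_j(Z)$ in orthonormal Hermite polynomials, so that $J_1=2\sum c_j^2$.

**THEOREM 4 :** Let $d\to\infty$ and $N/d\to\infty$. Let $\sigma$ and $r$ satisfy (B.1); they may change with $d$.

(a) We have

$$\frac{\{1-o(1)\}\,d}{N(J_0+J_1)}\ \le\ R_N\ \le\ \frac{\{1+o(1)\}\,d}{NJ_0}.$$

Moreover, $R_N\sim d/\{N(J_0+J_1)\}$ if and only if $\sum_jc_j^2\min(1,jd/N)\to0$.

(b) If $\limsup J_1/J_0<e^2$, then $R_N$ is asymptotic to the unique positive root of

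$$s\Big\{J_0+2\sum_jc_j^2\exp(-js/r^2)\Big\}=d/N. \tag{4.1}$$

Thus the component of $\sigma'/\sigma$ of degree $j$ becomes useful at about $j$ observations per predictor. The gains of at most 30% that Carroll, Ruppert & Stefanski report from practice are well within the range of (b). The next result shows that the delay can be arbitrarily long, and that jumps appear as soon as $J_1/J_0$ may exceed $e^2$.

**COROLLARY 1 :** Let $r=1$ and $\sigma(\mu)=1+(\kappa/\gamma)\sin(\gamma\mu)$, with $\kappa>0$ fixed. Let $d$, $N/d$ and $\gamma$ tend to infinity, so that $J_0\to1$ and $J_1\to\kappa^2$.

(a) If $N/(d\gamma^2)\to0$, then $R_N\sim d/N$. If $N/(d\gamma^2)\to\infty$, then $R_N\sim d/\{N(1+\kappa^2)\}$.

(b) If $\kappa>e$, there are $t_0>0$ and $u_-<2<u_+$ with the following property. When $N/(d\gamma^2)\to t\in(0,\infty)$, we have $\liminf\gamma^2R_N\ge u_+$ if $t<t_0$, and $\limsup\gamma^2R_N\le u_-$ if $t>t_0$.

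All of these results use normal predictors with known covariance, and concern total squared error. We have not determined when the risk can be attained in polynomial time.

## REFERENCES

Barbier, J., Krzakala, F., Macris, N., Miolane, L. & Zdeborová, L. (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. *Proceedings of the National Academy of Sciences* 116, 5451–5460.

Carroll, R. J. (1982). Adapting for heteroscedasticity in linear models. *Annals of Statistics* 10, 1224–1233.

Carroll, R. J., Ruppert, D. & Stefanski, L. A. (1986). Adapting for heteroscedasticity in regression models. Technical report.

Chatterjee, S. & Diaconis, P. (2018). The sample size required in importance sampling. *Annals of Applied Probability* 28, 1099–1135.

Chiou, J.-M. & Müller, H.-G. (1999). Nonparametric quasi-likelihood. *Annals of Statistics* 27, 36–64.

Compton, S. & Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

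Das, A., Nagaraj, D., Netrapalli, P. & Baby, D. (2023). Near optimal heteroscedastic regression with symbiotic learning. *Conference on Learning Theory*.

Diaconis, P. & Freedman, D. (1984). Asymptotics of graphical projection pursuit. *Annals of Statistics* 12, 793–815.

Dicker, L. H. (2016). Ridge regression and asymptotic minimax estimation over spheres of growing dimension. *Bernoulli* 22, 1–37.

Gill, R. D. & Levit, B. Y. (1995). Applications of the van Trees inequality. *Bernoulli* 1, 59–79.

Guo, D., Shamai, S. & Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory* 51, 1261–1282.

Gupta, S., Lee, J. C. H., Price, E. & Valiant, P. (2022). Finite-sample maximum likelihood estimation of location. *Advances in Neural Information Processing Systems* 35.

Jobson, J. D. & Fuller, W. A. (1980). Least squares estimation when the covariance matrix and parameter vector are functionally related. *Journal of the American Statistical Association* 75, 176–181.

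Liptser, R. S. & Shiryaev, A. N. (2001). *Statistics of Random Processes I*, 2nd edition. Springer, Berlin.

Lugosi, G. & Mendelson, S. (2019). Sub-Gaussian estimators of the mean of a random vector. *Annals of Statistics* 47, 783–794.

Mourrat, J.-C. (2021). Hamilton–Jacobi equations for mean-field disordered systems. *Annales Henri Lebesgue* 4, 453–484.

Reeves, G. (2017). Conditional central limit theorems for Gaussian projections. *IEEE International Symposium on Information Theory*.

Reeves, G. & Pfister, H. D. (2019). The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. *IEEE Transactions on Information Theory* 65, 2252–2283.

Robinson, P. M. (1987). Asymptotically efficient estimation in the presence of heteroskedasticity of unknown form. *Econometrica* 55, 875–891.

Sharpnack, J. & Kolar, M. (2014). Mean and variance estimation in high-dimensional heteroscedastic models with non-convex penalties. arXiv:1410.7874.

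Yang, Y. & Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Annals of Statistics* 27, 1564–1599.

Zhou, J. & Zhang, Z. (2026). Oracle power with a learned covariance in high dimensions. arXiv:2604.05055.

## Appendix

Positive constants $c,C$ depend only on $L$, or on $B$ and $\Lambda$. We write $\|\cdot\|_q$ for the $L^q$ norm and $\mathcal I$ for mutual information. Dividing $y$ and $\beta$ by $r$ changes $L$ and divides both $R_N$ and $s(N)$ by $r^2$. We therefore take $r=1$ in Propositions 1–5.

**PROPOSITION 1 :** $J$ is continuous and nonincreasing, $c\le J\le C$, and

$$K(s):=E\log\{p(y|\mu)/p_s(y|\mu_s)\}=\tfrac12\int_0^sJ(z)\,dz .$$

**Proof :** Realize $\mu$ and $\mu_s$ as the values of a Brownian motion at times $1$ and $1-s$. Differentiating the normal kernel shows that the score in (2.1) is

$$\psi_s=E\{(\mu-\mu_s)/s\mid y,\mu_s\}.$$

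For $s'<s$, the Brownian bridge formula gives $E\{(\mu-\mu_{s'})/s'\mid y,\mu,\mu_s\}=(\mu-\mu_s)/s$. With the Markov property, this yields $\psi_s=E(\psi_{s'}\mid y,\mu_s)$. Hence $J$ is nonincreasing and $\{\psi_s^2:s\ge s'\}$ is uniformly integrable. As $\psi_s$ is almost surely continuous on $(0,1)$, $J$ is continuous.

Next, $K(s)=\mathcal I(y;\mu)-\mathcal I(\mu;\mu_s)+\mathcal I(\mu;\mu_s|y)$, and $\mu_s$ is a normal observation of $\mu$ with signal-to-noise ratio $1/s-1$. The derivative of mutual information in this ratio is half the Bayes squared error (Guo, Shamai & Verdú, 2005). Thus

$$K'(s)=\{s-E\,\mathrm{Var}(\mu|y,\mu_s)\}/(2s^2)=J(s)/2 .$$

Convexity of KL and (A.3) give $0\le K(s)\le2Ls$, so $K(0+)=0$ and $J\le4L$. Finally, $E\{(y-\mu_s)\psi_s\}=1$ by (A.2), and Cauchy–Schwarz gives $J\ge c$. □

Give $\beta$ the uniform law on the unit sphere. Besides $n$ observations, suppose that we see $W_z=z\,d^{1/2}\beta+G_z$ for $0\le z\le\lambda$, where $G$ is an independent Brownian motion in $\mathbb R^d$. Call these data $\mathcal F$. Let $\bar\beta_\lambda$ and $\Sigma_\lambda$ be the posterior mean and covariance. Let $\iota(n,\lambda)$ be the logarithm of the posterior density, relative to the prior, at the true $\beta$. Put

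$$m(n,\lambda)=E|\beta-\bar\beta_\lambda|^2,\qquad I(n,\lambda)=E\,\iota(n,\lambda),\qquad\Delta(n,\lambda)=I(n+1,\lambda)-I(n,\lambda).$$

The likelihood and innovation formulas of filtering theory (Liptser & Shiryaev, 2001, chapters 7–8) give, for $\lambda<\lambda'$,

$$\iota(n,\lambda')-\iota(n,\lambda)=\frac d2\int_\lambda^{\lambda'}|\beta-\bar\beta_z|^2dz+d^{1/2}\int_\lambda^{\lambda'}(\beta-\bar\beta_z)^TdG_z, \tag{5.1}$$

$$m(n,\lambda)-m(n,\lambda')=E|\bar\beta_{\lambda'}-\bar\beta_\lambda|^2=d\int_\lambda^{\lambda'}E\,\mathrm{tr}(\Sigma_z^2)\,dz. \tag{5.2}$$

If $(x,y)$ is a new observation and $\bar p(y|x)$ is its predictive density given $\mathcal F$, then

$$\Delta(n,\lambda)=E\log\{p(y|x^T\beta)/\bar p(y|x)\}=\mathcal I(\beta;y|x)-\mathcal I(\mathcal F;y|x). \tag{5.3}$$

In particular, $\Delta$ is nonincreasing in $n$.

**PROPOSITION 2 :**

(a) $m(n,\lambda)\le\min\{1/(1+\lambda),\,Cd/n\}$ and $0\le\Delta\le2Lm$.

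(b) As $d\to\infty$, $(1+\lambda)\,m(0,\lambda)\to1$ uniformly in $\lambda$.

(c) $\mathrm{Var}\,\iota(n,\lambda)\le d+Cn/(1+\lambda)$.

**Proof :** (a) Compare the posterior mean with the best multiple of $W_\lambda$ and with the average of the $x_iy_i$. For $\Delta$, use (5.3), convexity and (A.3).

(b) For $n=0$ and $\lambda>0$, the posterior density is proportional to $\exp(Aa^T\theta)$, where $|a|=1$ and

$$A^2=d|W_\lambda|^2=d^2\lambda(1+\lambda)\{1+o_p(1)\}$$

uniformly in $\lambda$. Under the posterior, $T=a^T\theta$ has density proportional to $e^{AT}(1-T^2)^{(d-3)/2}$. Integration by parts gives $A\,E(1-T^2)=(d-1)ET$. Therefore $S=\mathrm{tr}\,\Sigma_\lambda=1-(ET)^2$ satisfies

$$S^2/(1-S)\ge(d-1)^2/A^2=\{1+o_p(1)\}/\{\lambda(1+\lambda)\}.$$

This forces $S\ge\{1-o_p(1)\}/(1+\lambda)$. Take expectations and use (a).

(c) By rotation invariance, the law of $\iota$ given $\beta$ does not depend on $\beta$. Given $\beta$, it is a function of $n$ independent observations and the standard normal vector $\lambda^{-1/2}G_\lambda$. We apply the Efron–Stein inequality. The gradient in the normal vector is $(\lambda d)^{1/2}(\beta-\bar\beta_\lambda)$, so by the Gaussian Poincaré inequality that vector contributes at most $\lambda dm\le d$.

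Deleting one observation changes $\iota$ by $\log(p/\bar p)$, with $\bar p$ based on the remaining data. By Jensen's inequality and (A.3), the positive part has second moment at most $L\,E(|\beta-\theta|^2+3|\beta-\theta|^4)\le Cm(n-1,\lambda)$, where $\theta$ is a posterior draw. Since $\log t\le2(t^{1/2}-1)$, the negative part has second moment at most $4E\int(\bar p^{1/2}-p^{1/2})^2\le4\Delta(n-1,\lambda)$. Now use (a). □

Take any sequence of models satisfying (A.1)–(A.3), with $d\to\infty$, and write $\alpha=N/d$. Extend $K$ linearly beyond $1$ with slope $J(1-)/2$. Define

$$U_d(t,l)=\{I(\lfloor tN\rfloor,l\alpha)-I(0,\alpha)\}/d+\tfrac12\log(1+1/\alpha).$$

By (5.1), $2\,\partial_lU_d=\alpha\,m(\lfloor tN\rfloor,l\alpha)$. Propositions 1 and 2(a) and the Arzelà–Ascoli theorem provide a subsequence along which

$$1/\alpha\to\rho\ge0,\qquad\alpha K(u/\alpha)\to\mathcal K(u),\qquad U_d\to U .$$

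The last two limits are locally uniform, on $[0,\infty)$ and on $[0,\infty)^2\setminus\{(0,0)\}$ respectively. The function $\mathcal K$ is concave, with slopes in an interval $[c,C]$. The function $U$ is locally Lipschitz and concave in $l$. By Proposition 2(b),

$$U(0,l)=\tfrac12\log(\rho+l)=\min_{u>0}\tfrac12\{(\rho+l)u-1-\log u\}. \tag{5.4}$$

Let $v(t,l)$ be twice the right derivative of $U$ in $l$. It is right-continuous and nonincreasing in $l$, and $0\le v\le1/l$.

**PROPOSITION 3 :** For $t,l>0$ and $0<h<t$,

$$U(t+h,l)-U(t,l)\ \le\ h\,\mathcal K\{v(t,l)\}\ \le\ U(t,l)-U(t-h,l). \tag{5.5}$$

**Proof :** Fix $t$ and put $n=\lfloor tN\rfloor$. By (5.2), for every $l_0>0$,

$$\int_{l_0}^\infty\alpha^2E\,\mathrm{tr}(\Sigma_{l\alpha}^2)\,dl\le1/(l_0d).$$

Along a further subsequence, the integrand therefore tends to zero for almost every $l$. Fix such an $l$ at which $v(t,\cdot)$ is continuous. Write $u=v(t,l)$, $m=m(n,l\alpha)$, $\bar\beta=\bar\beta_{l\alpha}$ and $\Sigma=\Sigma_{l\alpha}$. Concavity gives $\alpha m\to u$. We shall show that

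$$\alpha\Delta(n,l\alpha)\to\mathcal K(u). \tag{5.6}$$

Since $\Delta$ is monotone in $n$, this proves (5.5) for almost every $l$. Right-continuity then gives it for every $l$. If $u=0$, (5.6) follows from Proposition 2(a), so assume $u>0$.

We first show that the loss concentrates. Put $Y(z)=\alpha|\beta-\bar\beta_{z\alpha}|^2$, and fix $l'>l$. Between $l\alpha$ and $l'\alpha$, the stochastic integral in (5.1) has variance $O(d)$. So does the left side of (5.1), by Proposition 2(c). Hence $\int_l^{l'}Y(z)\,dz$ has variance $O(1/d)$. By (5.2) and Cauchy–Schwarz, for $l\le z\le l'$,

$$E|Y(z)-Y(l)|\le2(\alpha m)^{1/2}\{\alpha m-\alpha m(n,l'\alpha)\}^{1/2}.$$

Letting $d\to\infty$ and then $l'\downarrow l$, we obtain

$$\alpha|\beta-\bar\beta|^2\to u\quad\text{in }L^1. \tag{5.7}$$

Conditioning on $\mathcal F$ shows that $\alpha\,\mathrm{tr}\,\Sigma\to u$ in $L^1$ as well.

Now split (5.3) as

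$$\Delta=E\,\mathrm{KL}\{p(\cdot|x^T\beta)\,\|\,p_m(\cdot|x^T\bar\beta)\}-E\,\mathrm{KL}\{\bar p(\cdot|x)\,\|\,p_m(\cdot|x^T\bar\beta)\}. \tag{5.8}$$

For the first term, note that on the sphere

$$|\bar\beta|^2=1-\mathrm{tr}\,\Sigma,\qquad2\bar\beta^T(\beta-\bar\beta)=\mathrm{tr}\,\Sigma-|\beta-\bar\beta|^2 .$$

Given $(\beta,\mathcal F)$, the pair $(x^T\bar\beta,\ \alpha^{1/2}x^T(\beta-\bar\beta))$ is centered normal. By (5.7), its covariance tends in probability to $\mathrm{diag}(1-\rho u,\,u)$. This matrix is nonsingular because $m\le1/(1+l/L)$. The pair $(\mu_m,\ \alpha^{1/2}(\mu-\mu_m))$ defining $K(m)$ has the same limiting covariance. The total variation distance between the laws of the two pairs therefore tends to zero.

At a point $(a,w)$, the relevant integrand satisfies

$$0\le\alpha\,\mathrm{KL}\{p(\cdot|a+\alpha^{-1/2}w)\,\|\,p_m(\cdot|a)\}\le L(w^2+\alpha m).$$

Under both laws $w^2$ is uniformly integrable, since $w$ converges in law together with its second moment. Thus $\alpha$ times the first term of (5.8) is $\alpha K(m)+o(1)$, which tends to $\mathcal K(u)$.

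For the second term, let $\theta,\theta'$ be independent posterior draws. Since

$$E\{(\theta-\bar\beta)^T(\theta'-\bar\beta)\}^2=E\,\mathrm{tr}(\Sigma^2)=o(\alpha^{-2}),$$

(5.7) gives $\alpha|\theta-\theta'|^2\to2u$ in probability. Let $\nu$ be the law of $\alpha^{1/2}x^T(\theta-\bar\beta)$ given $(x,\mathcal F)$, with characteristic function $\varphi$. Integrating over $x$ first,

$$E\varphi(z)=Ee^{-z^2\alpha|\theta-\bar\beta|^2/2}\to e^{-z^2u/2},\qquad E|\varphi(z)|^2=Ee^{-z^2\alpha|\theta-\theta'|^2/2}\to e^{-z^2u}.$$

So $\nu$ tends weakly, in probability, to $\mathrm{Normal}(0,u)$. Couple $X\sim\nu$ with $Z$ by the quantile transformation. Then $X\to u^{1/2}Z$ in probability and $EX^2=\alpha m\to u$, so the convergence holds in $L^2$. By joint convexity of KL and (A.3), $\alpha$ times the second term of (5.8) is at most $L\,E\{X-(\alpha m)^{1/2}Z\}^2\to0$. This proves (5.6). □

**PROPOSITION 4 :** For $t>0$ and $l\ge0$,

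$$U(t,l)=\min_{u>0}\Big[t\,\mathcal K(u)+\tfrac12\{(\rho+l)u-1-\log u\}\Big]. \tag{5.9}$$

**Proof :** This is the Hopf–Lax formula, which we verify directly. By continuity we may take $l>0$.

Fix $u>0$, and let $j$ be a supergradient of $\mathcal K$ at $u$. By (5.5), almost everywhere,

$$\partial_tU\le\mathcal K(2\partial_lU)\le\mathcal K(u)-ju+2j\,\partial_lU .$$

Integrate along almost every line of direction $(-1,2j)$, and pass to every such line by continuity. This gives

$$U(t,l)\le U(0,l+2jt)+t\{\mathcal K(u)-ju\}.$$

By (5.4), the right side is at most the bracket in (5.9).

For the reverse inequality, introduce the convex function $\mathcal K^*(j)=\max_{0\le u\le1/l}\{\mathcal K(u)-ju\}$ and the continuous function

$$F(\tau)=\min_{c\le j\le C}\{U(t-\tau,l+2j\tau)+\tau\mathcal K^*(j)\},\qquad0\le\tau\le t .$$

Fix $\tau<t$ and a minimizing $j$. Put $(t',l')=(t-\tau,l+2j\tau)$ and $u'=v(t',l')$, and let $j'\in[c,C]$ be a supergradient of $\mathcal K$ at $u'$. By (5.5), concavity in $l$ and right-continuity of $v$,

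$$\begin{aligned}U(t'-h,l'+2j'h)&\le U(t',l'+2j'h)-h\,\mathcal K\{v(t',l'+2j'h)\}\\&\le U(t',l')+hj'u'-h\,\mathcal K(u')+o(h)\\&=U(t',l')-h\,\mathcal K^*(j')+o(h).\end{aligned}$$

Use $(\tau j+hj')/(\tau+h)$ in the definition of $F(\tau+h)$. Convexity of $\mathcal K^*$ gives $F(\tau+h)\le F(\tau)+o(h)$. A continuous function with nonpositive upper right derivative is nonincreasing. Hence, for some $j$,

$$U(t,l)=F(0)\ge F(t)=\tfrac12\log(\rho+l+2jt)+t\,\mathcal K^*(j).$$

This is at least the bracket in (5.9) at $u=1/(\rho+l+2jt)$. □

**PROPOSITION 5 :** For fixed $\eta,l>0$, as $d\to\infty$ and uniformly under (A.1)–(A.3),

$$m(N,0)\ge\{1-o(1)\}\,s\{(1+\eta)N\},\qquad m(N,lN/d)\le\{1+o(1)\}\,s(N).$$

**Proof :** Every sequence of models has a subsequence of the kind constructed above, so it suffices to work along one. The numbers $\alpha s(tN)$ stay in a compact subset of $(0,\infty)$. By (2.2), their limit points are minimizers in (5.9) at $(t,0)$.

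Let $u_l$ be any minimizer at $(1,l)$. Concavity of $U_d(1,\cdot)$ and (5.9) give, respectively,

$$\alpha m(N,l\alpha)\le\frac2l\{U_d(1,l)-U_d(1,0)\}\le\alpha m(N,0),$$

$$u_l\le\frac2l\{U(1,l)-U(1,0)\}\le u_0 .$$

Since $u_0$ is any minimizer at $(1,0)$, the second assertion follows. For the first, let $l\downarrow0$. The limit points of $u_l$ are minimizers at $(1,0)$. Because $\mathcal K$ is strictly increasing, each is at least as large as every minimizer at $(1+\eta,0)$. □

The next fact is a rejection sampling version of the principle in Chatterjee & Diaconis (2018).

**PROPOSITION 6 :** Let $X_1,\dots,X_M$, $M\ge2$, be independent with law $q$. On an enlarged space there is an $X$ with law $\nu$ such that

$$P(X\notin\{X_1,\dots,X_M\})\le C\{\mathrm{KL}(\nu\|q)+1\}/\log M .$$

**Proof :** Let $f=d\nu/dq$ and $\pi=\nu(f>M^{1/2})$. Since $E_\nu(\log f)_+\le\mathrm{KL}(\nu\|q)+1$, we have $\pi\le2\{\mathrm{KL}(\nu\|q)+1\}/\log M$. We may assume $\pi\le1/2$.

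Accept $X_j$ with probability $M^{-1/2}f(X_j)1\{f(X_j)\le M^{1/2}\}$. The chance that none is accepted is at most $\exp(-M^{1/2}/2)$. The first accepted point has law $\nu(\cdot\mid f\le M^{1/2})$, which is within $\pi$ of $\nu$ in total variation. □

**Proof of THEOREM 2 :** Step 3 is a tournament in the spirit of Lugosi & Mendelson (2019). Under the assumptions of either part, $(a^Tx)y$ has mean $a^T\beta$ and second moment at most $C$, for each unit vector $a$. Let $\xi$ be the largest value of $|T(a)-a^T\beta|$ among the at most $(M+2)^2$ directions used. The clipping bias is at most $C\{\log M/(N-n)\}^{1/2}$. Bernstein's inequality and a union bound, applied conditionally on the candidates, give

$$E\xi^2\le C\log M/(N-n)\le C\eta^2d/N .$$

Now $D(b,b')$ is within $\xi$ of $(|b-\beta|^2-|b'-\beta|^2)/(2|b-b'|)$. If $b^*$ is the candidate nearest to $\beta$, then $\max_{b'}D(b^*,b')\le\xi$, and so $D(\hat\beta,b^*)\le\xi$. Hence

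$$|\hat\beta-\beta|^2-|b^*-\beta|^2\le4\xi\,(|\hat\beta-\beta|+|b^*-\beta|),$$

which gives

$$|\hat\beta-\beta|\le|b^*-\beta|+4\xi. \tag{5.10}$$

This proves (b).

For (a), let $S=\min_{0\le j\le M}|b_j-\beta|$. Its law does not depend on the direction of $\beta$, so take that direction to be uniform. Expanding moments, and using (A.2) and $n\ge cd$, gives

$$\|b_0-\beta\|_4\le C(d/N)^{1/2},\qquad E(\hat r-r)^2\le C(1/n+d/n^2)=o(d/N).$$

Fix $l>0$ and put $\lambda=ln/d$. Let $\Pi_\lambda$ be the true posterior of $\beta/r$ given the first $n$ observations and $W$ up to time $\lambda$. The process $W$ enters only the analysis. By the chain rule for KL and (2.4), $E\,\mathrm{KL}(\Pi_0\|Q)\le\Gamma$. By (5.1) and Proposition 2(a),

$$E\,\mathrm{KL}(\Pi_\lambda\|Q)=I(n,\lambda)-I(n,0)+E\,\mathrm{KL}(\Pi_0\|Q)\le Cld+\Gamma .$$

Apply Proposition 6, conditionally on these data, to the $k$-fold products of $\Pi_\lambda$ and $Q$. Except with probability $C\eta^{-4}l+o(1)$, one of the $M$ groups in Step 2 coincides with $k$ independent draws from $\Pi_\lambda$. These draws are conditionally independent of $\beta$, so their average estimates $\beta/r$ with mean squared error $(1+1/k)\,m(n,\lambda)$.

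On the exceptional event we use $b_0$ and Hölder's inequality. Proposition 5, applied with $n$ observations, now gives

$$\|S\|_2\le\{(1+\eta)\,s(n)\}^{1/2}+\{C\eta^{-1}l^{1/4}+o(1)\}(d/N)^{1/2}.$$

The estimator does not depend on $l$, so we may take $l=\eta^8$. Since $cd/N\le s(n)\le s\{(1-\eta)N\}$, part (a) follows from (5.10). □

**Proof of THEOREM 1 :** The minimax risk is at least the Bayes risk for the uniform prior, so Proposition 5 gives the lower bound. For the upper bound, take an arbitrary sequence of models. Apply Theorem 2(a), with a smaller $\eta$, to the one-element families with $q_1(y|z)=p(y|rz)$, for which $\Gamma=0$. □

**PROPOSITION 7 :** The family (B.1)–(B.2) satisfies (A.2)–(A.3), and the $q_j$ can be chosen so that $\Gamma\le CN^{1/3}$.

**Proof :** Condition (A.2) is immediate. Put $\phi=-\log\omega$. Integration by parts gives $E\phi'(\epsilon)=0$ and $E\epsilon\phi'(\epsilon)=1$. With (B.2), the first identity implies $|\phi'(t)|\le C(1+|t|)$.

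Consider location-scale pairs $(\mu,\sigma)$ and $(\tilde\mu,\tilde\sigma)$, with scales in $[1/B,B]$, and put $D=|\mu-\tilde\mu|+|\sigma-\tilde\sigma|$. By Taylor's theorem, their log likelihood ratio under the first pair is

$$\log(\tilde\sigma/\sigma)+\phi'(\epsilon)\{\mu-\tilde\mu+(\sigma-\tilde\sigma)\epsilon\}/\tilde\sigma+O\{D^2(1+\epsilon^2)\}. \tag{5.11}$$

Its mean is $O(D^2)$ and its second moment is $O(D^2+D^4)$. This proves (A.3).

Recall that functions on a unit interval with bound and Lipschitz constant $A$ have a uniform $\delta$-net of log cardinality at most $CA/\delta$. One function suffices if $\delta\ge A$. Approximate $z\mapsto\sigma(rz)$ on $[j,j+1]$ to within $\delta(1+j^2)$, keeping its values in $[1/B,B]$, and approximate $r$ to within $\delta$. The net has log cardinality at most $C/\delta$. Let $\tilde p$ be the approximating model with the true $\omega$. By (5.11), $E\,\mathrm{KL}(p\|\tilde p)\le C\delta^2$.

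On $[j,j+1]$, both $\omega^{1/2}$ and its derivative are bounded by $C(1+|j|)^{-2}$. Approximate $\omega^{1/2}$ there from above to within $\delta(1+|j|)^{-3/4}$. We obtain a collection of log cardinality at most $C/\delta$ containing an $h\ge\omega^{1/2}$ with $\int(h-\omega^{1/2})^2\le C\delta^2$. With $z=\int h^2$ and $\tilde\omega=h^2/z$,

$$\int\omega^2/\tilde\omega=z(2-z)+z\int(h^2-\omega)^2/h^2\le1+C\delta^2 .$$

Let $q$ be $\tilde p$ with $\omega$ replaced by $\tilde\omega$. The inequality $E_pf\le\mathrm{KL}(p\|\tilde p)+\log E_{\tilde p}e^f$, with $f=\log(\tilde p/q)$, gives

$$\mathrm{KL}(p\|q)\le2\,\mathrm{KL}(p\|\tilde p)+\log\int\omega^2/\tilde\omega .$$

Hence $\Gamma\le C(1/\delta+N\delta^2)$. Take $\delta=N^{-1/3}$. □

**PROPOSITION 8 :** For standard normal errors, uniformly under (B.1),

$$\begin{aligned}J(s)&=J_0+2E\big[E\{g(\mu)|\mu_s\}\big]^2+O(s^{1/4})\\&=J_0+2\sum_jc_j^2e^{-js/r^2}+O(s^{1/4}).\end{aligned}\tag{5.12}$$

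**Proof :** Differentiating under the expectation in (2.1) gives

$$\psi_s=E\{\epsilon/\sigma(\mu)+g(\mu)(\epsilon^2-1)\mid y,\mu_s\}.$$

Put $\bar\epsilon=(y-\mu_s)/\sigma(\mu_s)$, so that $|\bar\epsilon-\epsilon|\le C|\mu-\mu_s|(1+|\epsilon|)$. Up to $O(s^{1/2})$ in $L^2$,

$$\psi_s=\bar\epsilon/\sigma(\mu_s)+(\bar\epsilon^2-1)\,E\{g(\mu)|y,\mu_s\}.$$

The difference $E\{g(\mu)|y,\mu_s\}-E\{g(\mu)|\mu_s\}$ is bounded. By Pinsker's inequality its mean square is at most $CK(s)\le Cs$, so its $L^4$ norm is $O(s^{1/4})$. Therefore, up to $O(s^{1/4})$ in $L^2$,

$$\psi_s=\epsilon/\sigma(\mu_s)+(\epsilon^2-1)\,E\{g(\mu)|\mu_s\}.$$

As $\epsilon$ is independent of $\mu_s$, the first equality follows. By Mehler's formula, the expectation in that equality is $\sum c_j^2(1-s/r^2)^j$. Finally, $|(1-z)^j-e^{-jz}|\le z$ for $0\le z\le1$. □

**Proof of THEOREM 3 :** Sufficiency follows from Proposition 7 and Theorems 1 and 2.

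For necessity, pass to a subsequence on which $N\ge c_0d^3$ for some $c_0>0$, and take normal errors. Let $w=A(d/N)^{1/2}$ and $0<\kappa\le\Lambda$, with $A$ and $\kappa$ to be chosen. For independent uniform signs $\zeta_j$, $j\in\mathbb Z$, define

$$\sigma_\zeta(\mu)=1+\zeta_j(\kappa w/\pi)\sin^2(\pi\mu/w),\qquad jw\le\mu<(j+1)w .$$

These functions satisfy (B.1) for large $d$. Independently, give $\beta$ the product cosine-squared prior on a cube of half-width $1/d$ centered at a unit vector. Then $|r-1|\le d^{-1/2}$, and the information matrix of the prior has trace $\pi^2d^3=o(Nd)$.

Suppose first that $\zeta$ is known. The derivative $\sigma_\zeta'=\kappa\zeta_j\sin(2\pi\mu/w)$ has Lipschitz constant $2\pi\kappa/w$ and mean square $\kappa^2/2+o(1)$. For $s\le Cd/N$, normal smoothing with variance $s$ changes it by at most $C\kappa/A$. By (5.12), (2.3) and Theorem 1, uniformly over the support of the prior,

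$$R_N=\frac dN\,\big[1+\kappa^2\{1+O(1/A)\}+o(1)\big]^{-1}. \tag{5.13}$$

The same formula holds with $N$ replaced by $\lfloor(1-\eta)N\rfloor$, for $\eta\le1/2$.

Now average the likelihood over $\zeta$. The score for $\beta$ in the mixture is $\sum x_ia_i$, where $a_i$ is the conditional expectation of the $i$th score for $\mu_i$, given all the means and responses. Put $z_i=y_i-\mu_i$, and let $j$ index the cell containing $\mu_i$. Then

$$a_i=z_i+\kappa\,\hat\zeta_j\sin(2\pi\mu_i/w)(z_i^2-1)+O\{w(1+z_i^2)\}. \tag{5.14}$$

Here $\hat\zeta_j=\tanh(T_j/2)$, where $T_j$ is the log likelihood ratio for the two signs, summed over that cell.

Condition on $\zeta$ and on observation $i$. Each other observation falls in the cell with probability $O(w)$. Its contribution to $T_j$ therefore has mean and second moment $O(\kappa^2w^3)$, and these contributions are independent. Observation $i$ contributes $O\{w(1+z_i^2)\}$. Putting $\nu=N\kappa^2w^3$ and using $|\hat\zeta_j|\le|T_j|/2$, we get

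$$E\{\hat\zeta_j^2(z_i^2-1)^2\}\le C(\nu+\nu^2+w^2).$$

The first two terms of (5.14) are orthogonal, because $\hat\zeta_j$ is even in $z_i$. Hence

$$Ea_i^2\le1+C\kappa^2(\nu+\nu^2)+o(1).$$

The components of the $x_i$ orthogonal to $\beta$ are independent of the $a_i$. They contribute $(d-1)NEa_1^2$ to the trace of the information matrix. By Jensen's inequality, the remaining direction contributes at most $CN$.

The van Trees inequality (Gill & Levit, 1995) bounds the Bayes risk below by $d^2$ divided by the sum of the mean trace of the information and the trace of the prior information. Every estimator thus has maximum risk at least

$$\frac dN\,\{1+C\kappa^2(\nu+\nu^2)+o(1)\}^{-1},\qquad\nu=\kappa^2A^3(d^3/N)^{1/2}. \tag{5.15}$$

Fix $A$ so that the term $O(1/A)$ in (5.13) is at most $1/4$ in absolute value. Then fix $\kappa$ so that $C(\nu+\nu^2)\le1/4$. The ratio of (5.15) to (5.13) is at least $(1+3\kappa^2/4)/(1+\kappa^2/4)-o(1)$, so (3.1) fails for small $\eta$.

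If $N/d^3\to\infty$, take $\kappa=\Lambda$ and let $A\to\infty$ so slowly that $\nu\to0$ and $w\to0$. Then (5.13) and (5.15) give the last assertion. □

**Proof of THEOREM 4 :** Let $\hat J(s)$ be the expression in braces in (4.1). By (2.3) and (5.12), for each fixed $t>0$,

$$s(tN)\,\hat J\{s(tN)\}=\{1+o(1)\}\,d/(tN). \tag{5.16}$$

We have $J_0\le\hat J\le J_0+J_1$. For $s$ of exact order $d/N$, the difference $J_0+J_1-\hat J(s)$ lies between two positive multiples of $\sum c_j^2\min(1,jd/N)$. Part (a) follows from Theorem 1, on taking $t=1\pm\eta$ and letting $\eta\downarrow0$.

Since $(1-z)e^{-z}\ge-e^{-2}$, the derivative of $s\hat J(s)$ is at least $J_0-e^{-2}J_1$. In case (b) this is bounded away from zero for large $d$. The root of (4.1) is then unique, and by (5.16) it differs from $s\{(1\pm\eta)N\}$ by a factor $1+O(\eta)+o(1)$. Apply Theorem 1 again. □

**Proof of COROLLARY 1 :** Here $g(\mu)=\kappa\cos(\gamma\mu)+O(1/\gamma)$. The first line of (5.12) gives $J(s)=1+\kappa^2e^{-\gamma^2s}+o(1)$, uniformly for $s\le Cd/N$. Part (a) follows from (2.3) and Theorem 1.

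If $N/(d\gamma^2)\to t$, then by (2.2) every limit point of $\gamma^2s(N)$ minimizes

$$t\{u+\kappa^2(1-e^{-u})\}-\log u .$$

The derivative of this function is $\{t\,h(u)-1\}/u$, where $h(u)=u(1+\kappa^2e^{-u})$. If $\kappa>e$, then $h$ is strictly decreasing on an interval $(u_-,u_+)$ containing $2$. That interval contains no minimizer, whatever the value of $t$.

The minimizers are nonincreasing in $t$. They tend to infinity as $t\downarrow0$ and to zero as $t\to\infty$. They must therefore jump across $(u_-,u_+)$ at some $t_0$, and Theorem 1 gives (b). □
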